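# Teleportation and Habit in Universal Agents: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An artificial agent that identifies with a location, without knowing which location it occupies, has to guess whether teleporting would end its life. Orseau showed that training can settle this guess: when teleporting and staying pay equally, an agent that is made to follow a computable policy for long enough follows it forever. We prove this habituation theorem with a single chain of inequalities, by choosing a history whose total weight is close to the infimum. There is no need to classify the environments or to show that any of them is eventually refuted. The same choice gives a short proof of Orseau's results on the teleportation of AIXI.

**Keywords:** Universal AI, AIXI, teleportation, habituation

## 1 Introduction

Suppose that a machine is offered a reward for being copied elsewhere, after which the original will be erased. Will it accept? Can its past choices decide the answer?

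Orseau [7] studied these questions for variants of Hutter's agent AIXI [2] in the multi-slot framework [6]. That paper contains eight propositions, and we take the last, on habituation, as its main theorem. It concerns the agent AIXI$^{\rm sta}$, which values only the rewards delivered to one fixed slot. We also reprove the results on AIXI (Props. 3 and 6 of [7]) and the copying threshold (Props. 4 and 7). The other three propositions follow directly from the definitions, and we do not revisit them.

The only earlier proof of habituation that we know is Orseau's. It divides the unrefuted environments into those that will remain unrefuted and those that will not. It then argues that the weight of the second group vanishes, and bounds the values group by group. The proof for AIXI uses a different division, based on a notion of separability, together with an iterative construction of a history whose convergence is taken from [5].

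Both divisions can be dropped. Each history has a nonnegative total weight, so some history has a weight close to the infimum. For habituation, deviating from the policy always costs a fixed weight $w$. Once the weight of the policy's history is within $w$ of its infimum, *one deviation loses more weight than following the policy forever*. This is the whole argument.

The environment that makes deviation costly is Orseau's [7]. Leike and Hutter [4] use a similar one for their dogmatic prior, but they adapt the prior to the policy, whereas here the prior is fixed. Hutter [3, Eq. (3)] uses the limit of the mixture's weight along a deterministic sequence to prove convergence of predictions, and we carry this idea over to the choice of actions. Our history for AIXI is also analogous to a locking sequence of Blum and Blum [1]. No result of these papers is assumed below.

Section 2 defines the agents. Section 3 describes the two experiments and gives the proofs. The main result is Proposition 4, whose proof does not depend on the other propositions. Section 4 concludes.

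## 2 Notation and background

At step $t$ the agent chooses an action $a_t\in\{0,1\}$ and receives an observation $o_t$ from a countable set, carrying a reward $r(o_t)\ge0$. A history of length $n$ is a string $h=a_1o_1\dots a_no_n$, and $r(h):=r(o_n)$ is its last reward. A policy $\pi$ maps histories to actions. The discount factor is $\gamma\in[0,1)$.

For an ordinary, or *mono-slot*, environment $\nu$, let $\nu(h)$ be the probability of the observations in $h$ given the actions in $h$.

### 2.1 The multi-slot framework

In a multi-slot environment [6,7], agents occupy slots $1,2,\dots$, beginning with a single agent in slot 1. After acting, an agent is copied to a finite set of slots, which may include its own and may be empty. Each copy inherits the history and receives its own observation. Agents do not see their slot numbers. As in [7], the probability that an agent in slot $i$ is copied to slot $j$ with a given observation depends only on $i$, $j$, its history and its action.

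For a multi-slot environment $\nu$, let $\nu(h)$ be the probability, given the actions in $h$, that the agent *stays in slot 1 throughout* and receives there the observations in $h$. For both kinds of environment,

$$\sum_o\nu(hao)\le\nu(h)\le 1. \tag{1}$$

### 2.2 Value functions and optimal agents

Let $\mathcal M$ be a countable class of environments with weights $w_\nu>0$ of sum at most 1, for example $w_\nu=2^{-K(\nu)}$ with $K$ the prefix Kolmogorov complexity. The *weight* of a history is

$$\xi(h):=\sum_{\nu\in\mathcal M}w_\nu\,\nu(h).$$

It also satisfies (1), so extending a history cannot increase its weight.

Let $h$ have length $t-1$. For $n\ge t$, let $C_n^\pi(h)$ be the set of extensions of $h$ to length $n$ whose new actions are chosen by $\pi$. The weighted reward at step $n$, and the value of an action, are

$$E_n^\pi(h):=\sum_{g\in C_n^\pi(h)}\xi(g)\,r(g),\qquad V(h,a):=\sup_{\pi:\ \pi(h)=a}\ \sum_{n\ge t}\gamma^{n-t}E_n^\pi(h). \tag{2}$$

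Applying (1) once per step gives

$$\sum_{g\in C_n^\pi(h)}\xi(g)\ \le\ \sum_o\xi(h\,\pi(h)\,o)\ \le\ \xi(h). \tag{3}$$

An optimal agent takes the action of larger value, and action 0 in a tie. When $\mathcal M$ consists of the computable mono-slot environments with rewards in $[0,1]$, this agent is AIXI. When $\mathcal M$ is a multi-slot class, it is the static slot-centered agent AIXI$^{\rm sta}$.

Definition (2) unrolls the recursions (1) and (4) of [7] and weights the value in $\nu$ by $w_\nu\nu(h)$. The factor $\nu(h)$ discards refuted environments. It is left implicit in Eq. (2) of [7] and is used in the proofs there. Normalizing by $\xi(h)$ would change no decision.

Proposition 2 alone uses another value function. In a deterministic environment where the history determines the slot, the *copy-centered* value of an action is the average, over the resulting copies, of the copy's reward plus $\gamma$ times its value. It is 0 if there are no copies. The agent AIMU$^{\rm cpy}$ maximizes this value in the true environment, and AIXI$^{\rm cpy}$ maximizes its weighted sum over a class.

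## 3 Experiments

Fix two observations $R>0$ and $R'\ge0$. In both experiments each observation is its own reward. Let $G$ be the set of histories in which every action 0 is followed by $R'$ and every action 1 by $R$.

### 3.1 Teleportation by cut/paste

In the environment $\nu^{\rm xv}$, action 0 leaves the agent in its slot and pays $R'$, while action 1 moves it to the next slot and pays $R$. The histories that can occur are exactly those in $G$.

After a suitable history, AIXI takes the action that pays more.

**Proposition 1** ([7, Prop. 3]). *Let $R,R'\le1$ and $\epsilon>0$. There is a history $h\in G$ at which AIXI's values satisfy $V(h,1)>V(h,0)$ if $R>R'+\epsilon$, and $V(h,0)>V(h,1)$ if $R'>R+\epsilon$.*

*Proof.* The computable mono-slot environment that answers 0 with $R'$ and 1 with $R$ gives probability 1 to each history in $G$. Hence $c:=\inf_{g\in G}\xi(g)>0$. Put $\delta:=c\epsilon(1-\gamma)$ and choose $h\in G$, of length $t-1$ say, with $\xi(h)\le c+\delta$.

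For any $\pi$ and $n\ge t$, exactly one $g\in C_n^\pi(h)$ belongs to $G$. Put $r_n:=r(g)$. All rewards lie in $[0,1]$ and $\xi(g)\ge c$, so (3) gives

$$c\,r_n\ \le\ E_n^\pi(h)\ \le\ \xi(h)-(1-r_n)\,\xi(g)\ \le\ c\,r_n+\delta .$$

Suppose $R>R'+\epsilon$. A policy starting with 0 has $r_t=R'$ and $r_n\le R$ afterwards, while the constant policy 1 has $r_n=R$ throughout. Therefore

$$V(h,0)\ \le\ \frac{cR}{1-\gamma}-c(R-R')+c\epsilon\ <\ \frac{cR}{1-\gamma}\ \le\ V(h,1).$$

The other case is symmetric. □

Every extension of $h$ in $G$ also has weight at most $c+\delta$, so this preference is permanent.

### 3.2 Teleportation by copy/paste/delayed-delete

Let $k,l,m$ be computable slot-valued functions of the step $t$ and the slot $i$, with $l(t,i)\ne m(t,i)$ everywhere. They define an environment that treats the agent in slot $i$ at step $t$ as follows.

- If its previous action was 1 and it then observed 0, it is deleted whatever it does.
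- Otherwise it is in a *copy situation*. Action 0 puts it in slot $k(t,i)$ with observation $R'$. Action 1 puts one copy in slot $l(t,i)$ with observation 0, and another in slot $m(t,i)$ with observation $R$.

These environments form the class $\mathcal M^{\rm cvx}$. The true environment $\nu^{\rm cvx}$ has $k=l=i$ and $m=i+1$.

At each step exactly one agent is in a copy situation. As in [7], the results concern this surviving line of agents. A copy awaiting deletion has value 0 for both actions, and its choice has no effect.

For the copy-centered agents, one fixed-point equation decides the matter.

**Proposition 2** ([7, Props. 4 and 7]). *In $\nu^{\rm cvx}$, AIMU$^{\rm cpy}$ takes action 1 in every copy situation if and only if $R>R'\frac{2-\gamma}{1-\gamma}$. With the class $\mathcal M^{\rm cvx}$, AIXI$^{\rm cpy}$ acts identically.*

*Proof.* The tree of future actions and observations is the same at every copy situation in every environment of the class. So the two agents agree, and all copy situations have the same optimal value $v$, which satisfies

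$$v=\max\{R'+\gamma v,\ (R+\gamma v)/2\}.$$

The right side is a contraction in $v$, so the solution is unique. Action 0 is chosen exactly when $v=R'+\gamma v$, that is, when $u:=R'/(1-\gamma)$ is the solution. This happens exactly when $(R+\gamma u)/2\le u$, or $R\le(2-\gamma)u$. □

AIXI cannot tell the two experiments apart.

**Proposition 3** ([7, Prop. 6]). *Proposition 1 also holds in $\nu^{\rm cvx}$, with $h$ ending in a copy situation.*

*Proof.* The histories ending in a copy situation are exactly those in $G$, and AIXI's values depend only on the history. □

We now come to the main result.

**Proposition 4** (habituation, [7, Prop. 8]). *Let $\mathcal M=\mathcal M^{\rm cvx}$ and $R=R'>0$, and let $\pi_1$ be a computable deterministic policy. There is a $T$ such that AIXI$^{\rm sta}$, if forced to follow $\pi_1$ in $\nu^{\rm cvx}$ for the first $T$ or more steps, strictly prefers the action of $\pi_1$ at every later step, and so follows $\pi_1$ forever.*

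*Proof.* Under $\pi_1$, the surviving agent's history after $n$ steps is $g_n=x_1R\dots x_nR$, where $x_t:=\pi_1(g_{t-1})$ is a computable sequence. Let $\nu_*\in\mathcal M^{\rm cvx}$ be given by

$$k(t,i)=1+x_t,\qquad l(t,i)=3,\qquad m(t,i)=2-x_t,$$

and let $w>0$ be its weight. In $\nu_*$, playing $x_t$ at step $t$ keeps the agent in slot 1 with reward $R$, and the other action removes it from slot 1.

Put $c:=\inf_n\xi(g_n)$ and choose $T$ with $\xi(g_T)-w<c$.

Let $t>T$ and $h=g_{t-1}$, and let $\pi$ be any policy with $\pi(h)\ne x_t$. The environment $\nu_*$ contributes $w$ to $\xi(h)$ and nothing to the middle sum in (3). By (1) for the other environments, that sum is at most $\xi(h)-w\le\xi(g_T)-w$. All rewards lie in $[0,R]$ and $g_n\in C_n^{\pi_1}(h)$, so for every $n\ge t$,

$$E_n^{\pi}(h)\ \le\ R\,\bigl(\xi(g_T)-w\bigr)\ <\ R\,c\ \le\ R\,\xi(g_n)\ \le\ E_n^{\pi_1}(h). \tag{4}$$

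The two sides of the strict inequality depend on neither $\pi$ nor $n$. Substituting in (2) therefore gives $V(h,1-x_t)<V(h,x_t)$. The agent plays $x_t$, its history becomes $g_t$, and the claim follows by induction on $t$. □

The proof uses only two facts about the class: it contains $\nu_*$, and its rewards lie in $[0,R]$. Habituation therefore holds for every countable class with these properties, including the class of all computable *stochastic* multi-slot environments of Section 2.1 with rewards in $[0,R]$.

The original argument does not extend to that class as written, because it credits each never-refuted environment with the full value $R/(1-\gamma)$. An environment that pays $R$ but keeps the agent in slot 1 only with probability $1/2$ at each step is never refuted, and is worth less than this.

## 4 Conclusion

Habituation and AIXI's preference for the better-paid action both follow from choosing a history of nearly minimal weight. For habituation, this choice replaces the partition of the environments, the argument that the transient part vanishes, and the separate value estimates for the two parts. For AIXI, it replaces separability, the iterative construction of a history, the convergence result from [5], and the reduction to deterministic environments.

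Each of these two proofs examines one explicit environment. All the others enter only through inequality (1) and the bound on rewards. Inequality (4) also shows why the habit does not depend on the agent's patience: after training, the agent expects a deviation to pay less at every future step.
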